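# The Exact Threshold for Randomized Causal Graph Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Li and Vetta [1] proved that a randomized designer can recover any causal graph on $n$ variables with $O(\log\log n)$ experiments in expectation. We determine how far this can be improved in their model, where the essential graph is known, no variable is hidden, and experiments are noiseless and of unrestricted size.

There is a sharp threshold, governed by an explicit constant $\beta=2.7794\ldots$. As $k\to\infty$, any causal graph with at most $(\beta-\varepsilon)^{2^k}$ vertices is recovered with high probability by $k$ adaptive experiments. On a randomly ordered clique with at least $(\beta+\varepsilon)^{2^k}$ vertices, every design with $k$ experiments fails with high probability. Hence the minimax expected number of experiments is $\lceil\log_2\log_\beta n\rceil+o(1)$, provided that $\log_2\log_\beta n$ stays bounded away from the integers.

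We also find the threshold for every fixed number $r\ge2$ of adaptive rounds. The design of [1] attains the two-round threshold, and further rounds save between $1-o(1)$ and $2+o(1)$ experiments. Finally, the same formulas hold for Erdős–Rényi causal graphs with edge probability $1-\delta\to1$, with $\min(n,1/\delta)$ in place of $n$.

## 1 Introduction

Suppose that the causal relations among $n$ variables form an unknown directed acyclic graph $G$. Observation identifies the essential graph of $G$, in which some edges may remain undirected. To orient them, a designer performs experiments. An experiment intervenes on a set $S$ of variables and reveals the direction of each edge between $S$ and its complement. We ask for the exact number of experiments that the designer needs. Logarithms are to base 2 unless another base is shown.

For deterministic designs this question is settled. Eberhardt, Glymour and Scheines [2] obtained logarithmic bounds. Hauser and Bühlmann [3] then proved that the worst-case answer is exactly $\lceil\log\omega\rceil$, where $\omega$ is the size of the largest undirected clique. Over all graphs with $n$ vertices, this is $\lceil\log n\rceil$.

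Eberhardt [4] formulated the randomized problem as a game between the designer and an adversary who chooses $G$. Hu, Li and Vetta [1] showed that the designer's cost in this game is $\Theta(\log\log n)$. Their design has two rounds. One random experiment breaks every clique into short runs, and a batch of deterministic experiments orients what is left. Their lower bound uses disjoint cliques, and they observe that it rules out an improvement in the order of growth by splitting the runs recursively. They also showed that Erdős–Rényi causal graphs with edge probability bounded away from 1 need only $O(1)$ experiments in expectation.

Later work has mostly concerned small experiments. Shanmugam et al. [5] extended the randomized design for cliques to experiments of bounded size. Choo and Shiragur [6] determined, up to constant factors, the trade-off between rounds and single-variable experiments. Katz et al. [7] sharpened the analysis of random graphs of constant density. To our knowledge, no published work determines the value of the game with unrestricted experiments.

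### 1.1 Our Results

Define
$$z_0=1,\qquad z_{i+1}=\frac{1-\sqrt{1-z_i^2}}{2},\qquad \beta_{i+1}=z_i^{-1/2^i},\qquad \beta=\beta_\infty=\lim_{r\to\infty}\beta_r .$$

Our first result is that, for each fixed $r\in\{2,3,\dots,\infty\}$, the number of variables that $k$ experiments in $r$ rounds can handle is $(\beta_r+o(1))^{2^k}$. It follows that the minimax expected number of experiments is
$$\lceil x_r(n)\rceil+o(1),\qquad\text{where } x_r(n)=\log\log_{\beta_r}n,$$
as long as $x_r(n)$ stays bounded away from the integers. Near an integer we locate the value, up to $o(1)$, between two consecutive integers.

| Rounds $r$ | $\beta_r$ | $x_r(n)-\log\log n$ |
|---|---|---|
| 2 | $\sqrt2$ | $+1$ |
| 3 | $1.9656\ldots$ | $+0.0365\ldots$ |
| 4 | $2.3372\ldots$ | $-0.2925\ldots$ |
| $\infty$ | $2.7794\ldots$ | $-0.5605\ldots$ |

For $r=2$ our design is that of [1], so their design has the best threshold available in two rounds. Recursive splitting raises the number of variables that can be handled to the power $2\log\beta\approx2.95$. No design does better, and no bounded number of rounds does as well.

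The lower bound holds for a single clique, and the main difficulty is to match it on arbitrary graphs. A component of the undirected graph may contain very many overlapping cliques of different sizes. These must be split simultaneously, almost evenly and almost uniformly at random, without knowledge of the causal order. We achieve this by running a biased coin down a suitably chosen elimination forest. Section 2 gives the background and Section 3 proves both bounds.

Our second result concerns random causal graphs with edge probability $1-\delta$. It is remarked in [1] that the average-case analysis also applies when $\delta\to0$. We show in Section 4 that the number of experiments must then grow, and that it obeys the formula above with $n$ replaced by $\min(n,1/\delta)$.

All these results are asymptotic. We make no claim about the optimum for small $n$.

## 2 Background

As in [1], we assume faithfulness and causal sufficiency, and we do not count observation as an experiment.

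### 2.1 Experiments and Rounds

A *$v$-structure* is a pair of arcs $a\to b\leftarrow c$ with $a$ and $c$ non-adjacent. A directed acyclic graph is *compatible* with experiments $S_1,\dots,S_i$ if it has the skeleton and $v$-structures of $G$ and agrees with $G$ on every edge cut by some $S_j$. This is interventional Markov equivalence [8, Theorem 10]. The graph $G$ is *recovered* when no other graph is compatible.

A *round* is a batch of experiments chosen before any of their outcomes is seen. An *$r$-round design* uses at most $r$ rounds. It may choose each round, including its size, at random and in the light of earlier outcomes. The case $r=\infty$ imposes no restriction. The adversary knows the design, but fixes $G$ without seeing the designer's coins.

### 2.2 The Undirected Graph

The *experimental graph* after $i$ experiments directs exactly those edges on which all compatible graphs agree. Let $\mathcal U_i$ be the graph of its undirected edges, so that $\mathcal U_0\supseteq\mathcal U_1\supseteq\cdots$. We take all these graphs on the $N\le n$ vertices that meet an undirected edge of the essential graph, and we assume $N>0$. Each component of $\mathcal U_i$ lies inside $S_i$ or is disjoint from it.

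We use the following result of Hauser and Bühlmann.

**Theorem 2.1** ([8, Proposition 15]). *The graph $\mathcal U_i$ is chordal. The experimental graph has no cycle that contains an arc and traverses all its arcs forwards.* □

Chordal graphs are perfect, so $\mathcal U_i$ has a proper colouring with $\omega(\mathcal U_i)$ colours. One experiment for each binary digit of the colours cuts every edge. Thus a single *colouring round* of $\lceil\log\omega(\mathcal U_i)\rceil$ experiments completes the recovery [1, 3].

**Lemma 2.2.** *Let $C$ be a component of $\mathcal U_i$. Every edge of the skeleton with both ends in $C$ belongs to $\mathcal U_i$. For every clique $Z$ of the skeleton, $Z\cap C$ is an interval in the order that $G$ induces on $Z$.*

*Proof.* An arc inside $C$, together with an undirected path in $C$, would form a cycle forbidden by Theorem 2.1. So would arcs $a\to b\to c$ with $a,c\in C$ and $b\notin C$. □

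### 2.3 Elimination Forests

An acyclic orientation $D$ of an undirected graph is *moral* if the parent set $\mathrm{pa}(v)$ of each vertex $v$ is a clique. Let $G_i$ be the orientation of $\mathcal U_i$ given by $G$. Two parents of a vertex in $G_i$ are adjacent in $G$, because $v$-structures are always directed. By Lemma 2.2 they are adjacent in $\mathcal U_i$, so $G_i$ is moral.

The *elimination forest* of a moral orientation $D$ attaches each vertex $v$ that has parents to its last parent $\pi(v)$. Ancestors and descendants will refer to this forest, and will include the vertex itself. Let $\mathrm{depth}_D(v)$ be the number of ancestors of $v$. The following facts are standard.

**Lemma 2.3.** *Let $D$ be moral. If $u\in\mathrm{pa}(v)$, then $u$ is an ancestor of $v$, and $u\in\mathrm{pa}(w)$ for every $w\neq u$ on the forest path from $v$ to $u$. Every clique is contained in $\mathrm{pa}(v)\cup\{v\}$, where $v$ is its last vertex.*

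*Proof.* Since $\mathrm{pa}(v)$ is a clique, $\mathrm{pa}(v)\setminus\{\pi(v)\}\subseteq\mathrm{pa}(\pi(v))$. Iterating this inclusion proves the first assertion. The second is immediate. □

### 2.4 The Threshold Constants

The number $z_{i+1}$ is the unique solution in $(0,\frac12]$ of
$$4z_{i+1}(1-z_{i+1})=z_i^2. \tag{1}$$
In particular $z_1=\frac12$ and $z_{i+1}<z_i^2$, so the sequence $\beta_r$ is strictly increasing. Induction using (1) gives
$$4^{1/2^i}\beta_{i+1}=4\prod_{j=1}^{i}(1-z_j)^{1/2^j}.$$
The right side decreases with $i$. Hence the limit $\beta$ exists, and
$$\beta=4\prod_{j\ge1}(1-z_j)^{1/2^j},\qquad 4^{-1/2^i}\beta\le\beta_{i+1}<\beta<4. \tag{2}$$
Throughout the paper, $k$ is a budget of experiments and $K=2^k$.

## 3 The Threshold for Randomized Experimental Design

### 3.1 Improving the Upper Bound by Balanced Splitting

**Theorem 3.1.** *Fix $r\in\{2,3,\dots,\infty\}$. For all sufficiently large $k$ there is an $r$-round design that always recovers $G$, uses at most $k+\lceil\log N\rceil$ experiments, and uses more than $k$ experiments with probability at most*
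$$N\,\beta_r^{-K}\exp\!\big(O(K\log^2k/k)\big).$$
*Neither the implied constant nor the required size of $k$ depends on $G$.*

Put $I=r-1$ if $r$ is finite, and $I=\lceil\log k\rceil$ otherwise. For large $k$ we have $I\le\lceil\log k\rceil$ in both cases. The design performs $I$ experiments one at a time, followed by a colouring round. It meets the budget whenever $\omega(\mathcal U_I)\le K/2^I$.

**The first experiment.** Following [1], put each vertex in $S_1$ independently with probability $\frac12$. For a moral orientation $D$ of $\mathcal U_1$, define
$$W(D)=\sum_v2^{\mathrm{depth}_D(v)}.$$

**Lemma 3.2.** *We have $\mathbb E\min\{W(G_1),4^K\}\le4KN$.*

*Proof.* Suppose $v$ has a parent in $G_1$. Apply Lemma 2.2 to the clique formed by $v$ and its parents in $G_0$. It shows that the last parent of $v$ in $G_0$ is also its last parent in $G_1$. So the elimination forest of $G_1$ is a subforest of that of $G_0$, and the latter does not depend on $S_1$.

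The event $\mathrm{depth}_{G_1}(v)\ge\ell$ therefore requires $\ell$ specified vertices to lie on one side of $S_1$. Its probability is at most $2^{1-\ell}$. Hence
$$\mathbb E\min\{2^{\mathrm{depth}_{G_1}(v)},4^K\}\le\sum_{\ell=1}^{2K}2^\ell\,2^{1-\ell}=4K.$$
Summing over $v$ proves the lemma. □

The designer knows $\mathcal U_1$ but not $G_1$. It chooses a moral orientation $D$ of $\mathcal U_1$ that minimizes $W(D)$, which ensures $W(D)\le W(G_1)$. This orientation need not resemble the true one.

If $W(D)>4^K$, the designer goes straight to the colouring round. Assume for now that $W(D)\le4^K$. Then $N\le4^K$ and every depth is at most $2K$. Until the end of the proof, parents, ancestors and depths refer to $D$.

**Dividing the forest into bags.** Let $a=\lceil K^{1/8}\rceil$, and let $\mathrm{size}(v)$ be the number of descendants of $v$. Give $v$ the label
$$\big(\lfloor\log_a\mathrm{size}(v)\rfloor,\ \lfloor\mathrm{depth}(v)/a\rfloor\big).$$
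Delete the forest edges whose ends have different labels, and call the resulting subtrees *bags*. The use of logarithmic subtree sizes follows the counting behind heavy-path decompositions [9].

Let $B_1,\dots,B_b=B$ be the bags on the path from a root down to a bag $B$, and let $\rho_j$ be the top vertex of $B_j$. Set
$$Z_j=B_j\cap\mathrm{pa}(\rho_{j+1})\quad(j<b),\qquad P(B)=Z_1\cup\dots\cup Z_{b-1}.$$
Observe that $P(B_j)=Z_1\cup\dots\cup Z_{j-1}$ for every $j\le b$. For a vertex $v\in B$, also set
$$Z_b=B\cap(\mathrm{pa}(v)\cup\{v\}),\qquad A(v)=Z_1\cup\dots\cup Z_b .$$

**Lemma 3.3.** *For large $k$, the following hold for every vertex $v$.*

1. *$\mathrm{pa}(v)\cup\{v\}\subseteq A(v)$, and $|A(v)|\le\mathrm{depth}(v)\le2K$.*
2. *The sets $Z_1,\dots,Z_b$ are disjoint cliques, each of size at most $4K^{1/4}$.*
3. *$b\le m$, where $m=\lceil17K/k\rceil$.*

*Proof.* By Lemma 2.3, a parent $u$ of $v$ lies in some $B_j$, and if $j<b$ then $u$ is a parent of $\rho_{j+1}$. The same lemma shows that all members of $A(v)$ are ancestors of $v$. This proves part 1.

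Each $Z_j$ is a clique because $D$ is moral. Consider a bag with top vertex $\rho$. Its leaves have disjoint sets of descendants in the full forest, each of size greater than $\mathrm{size}(\rho)/a$. So the bag has at most $a$ leaves. Each downward path in it has at most $a$ vertices, so it has at most $a^2\le4K^{1/4}$ vertices. This proves part 2.

Both coordinates of the label are monotone along a downward path. The first changes at most $\log_a4^K\le16K/k$ times, and the second at most $2K^{7/8}$ times. This proves part 3. □

**The remaining experiments.** The bags are now fixed. Let $C_i(u)$ be the component of $\mathcal U_i$ containing $u$, and put $\lambda=K^{-1/2}$. To choose $S_{i+1}$, for $1\le i<I$, the designer assigns fresh signs $\xi_u\in\{-1,+1\}$, processing the bags from the roots downwards. On reaching a bag $B$, it computes
$$h(u)=\sum_{w\in P(B)\cap C_i(u)}\xi_w\qquad\text{for each }u\in B.$$
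It then draws the signs in $B$ independently, with
$$\Pr(\xi_u=\sigma)=\frac{e^{-\lambda\sigma h(u)}}{2\cosh(\lambda h(u))}\qquad(\sigma=\pm1).$$
Finally, $S_{i+1}=\{u:\xi_u=+1\}$.

Biasing a coin against the current imbalance is an idea of Efron [10]; see also the self-balancing walk of Alweiss, Liu and Sawhney [11]. Here it acts along all branches of the forest at once.

We track the sets $A_i(v)=A(v)\cap C_i(v)$, which decrease with $i$.

**Lemma 3.4.** *Condition on the first $i$ experiments, where $1\le i<I$. For every vertex $v$ and every fixed $X\subseteq A_i(v)$,*
$$\Pr(\xi\text{ is constant on }X)\le e^{O(K^{3/4})}\,z_{i+1}^{|X|}\,z_i^{-|A_i(v)|}.$$

*Proof.* Write $C=C_i(v)$, $L=|A_i(v)|$ and $\ell=|X|$. Fix a pattern of signs on $A_i(v)$. Let $d_j$ be its sum over $Z_j\cap C$, and let $s_j=d_1+\dots+d_j$ and $s=s_b$.

Suppose the signs in $B_1,\dots,B_{j-1}$ agree with the pattern. Then every $u\in Z_j\cap C$ has $h(u)=s_{j-1}$, whatever the signs outside $A_i(v)$ may be. The probability of the pattern is therefore
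$$\prod_{j=1}^b\frac{e^{-\lambda s_{j-1}d_j}}{(2\cosh\lambda s_{j-1})^{|Z_j\cap C|}}
\le2^{-L}\exp\Big(-\frac{\lambda s^2}2+\frac\lambda2\sum_jd_j^2\Big)
\le2^{-L}e^{-\lambda s^2/2}\,e^{4K^{3/4}}.$$
Here we used $s^2=\sum_jd_j^2+2\sum_js_{j-1}d_j$, and then $\sum_jd_j^2\le4K^{1/4}\cdot2K$ from Lemma 3.3.

Choose $t>0$ with $\cosh t=1/z_i$. The number $y=e^{-t}/(2\cosh t)$ is at most $\frac12$ and satisfies $4y(1-y)=z_i^2$. So $y=z_{i+1}$, by (1). By (2) we have $1/z_i\le4^{2^i}$, so $t=O(2^i)=O(k)$. Consequently
$$-\frac{\lambda s^2}2\le-ts+\frac{t^2}{2\lambda}\le-ts+O(K^{3/4}).$$
The sum of $2^{-L}e^{-ts}$ over the patterns that equal $+1$ on $X$ is
$$2^{-L}e^{-t\ell}(2\cosh t)^{L-\ell}=z_i^{-L}z_{i+1}^{\ell}.$$
The patterns that equal $-1$ on $X$ are handled symmetrically. □

Next we show that few sets $X$ need to be considered.

**Lemma 3.5.** *There is a number $\Gamma\ge1$, with $\Gamma=\exp(O(K\log k/k))$, such that for every $v$ and $1\le i<I$,*
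$$\mathbb E\big[z_{i+1}^{-|A_{i+1}(v)|}\ \big|\ S_1,\dots,S_i\big]\le\Gamma\,z_i^{-|A_i(v)|}.$$

*Proof.* By Lemma 2.2, the set $A_{i+1}(v)$ meets each clique $Z_j$ in an interval of the true order. That order is fixed in advance. Hence $A_{i+1}(v)$ belongs to a family $\mathcal X$ of subsets of $A_i(v)$ that does not depend on $S_{i+1}$, with
$$|\mathcal X|\le\prod_{j=1}^b(|Z_j|+1)^2\le(1+2K/m)^{2m}=\exp(O(K\log k/k)).$$
For the second inequality, add empty sets until there are $m$ factors and apply the AM–GM inequality.

The event $A_{i+1}(v)=X$ requires $\xi$ to be constant on $X$. By Lemma 3.4, each $X\in\mathcal X$ therefore contributes at most $e^{O(K^{3/4})}z_i^{-|A_i(v)|}$ to the expectation. □

*Proof of Theorem 3.1.* The design ends with a colouring round, so it always recovers $G$. It uses at most $I+1\le r$ rounds and at most $I+\lceil\log N\rceil$ experiments.

Condition on $S_1$, and suppose first that $W(D)\le4^K$. If the budget is exceeded, then $\mathcal U_I$ has a clique with more than $K/2^I$ vertices. Let $v$ be its last vertex in $D$. By Lemmas 2.3 and 3.3, the clique lies in $A_I(v)$. Iterating Lemma 3.5 and using $z_1=\frac12$ gives, for each fixed $v$,
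$$\mathbb E\big[z_I^{-|A_I(v)|}\ \big|\ S_1\big]\le\Gamma^{I}\,2^{|A(v)|}\le\Gamma^I\,2^{\mathrm{depth}(v)}.$$
Now $z_I^{K/2^I}=\beta_{I+1}^{-K}$. Markov's inequality and a union bound over $v$ yield
$$\Pr(\text{the budget is exceeded}\mid S_1)\le\Gamma^I\beta_{I+1}^{-K}\min\{W(D),4^K\}.$$
This also holds when $W(D)>4^K$, because the right side is then at least 1.

Since $W(D)\le W(G_1)$, Lemma 3.2 bounds the unconditional probability by $4KN\,\Gamma^I\beta_{I+1}^{-K}$. We have $4K\,\Gamma^I=\exp(O(K\log^2k/k))$. If $r$ is finite, then $\beta_{I+1}=\beta_r$. If $r=\infty$, then (2) gives $\beta_{I+1}^{-K}\le4^{K/k}\beta^{-K}$. The theorem follows in both cases. □

### 3.2 A Matching Lower Bound

Fix a skeleton and an order of its vertices, and direct all edges forwards. A *block* is a set of consecutive vertices, each of which is adjacent to every vertex before it. Reordering a block does not change the $v$-structures. Indeed, vertices outside the block keep their parents, and any two non-adjacent parents of a vertex in the block both precede the block.

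A *shuffled instance* is the random causal graph obtained by reordering some specified disjoint blocks, independently and uniformly at random. Its essential graph gives no information about these orders.

**Theorem 3.6.** *Fix $r\in\{2,3,\dots,\infty\}$ and $\gamma>\beta_r$, and let $k$ be sufficiently large. On a shuffled instance with $M\ge\gamma^K$ blocks of size $K^2+1$, every $r$-round design recovers $G$ within $k$ experiments with probability at most $e^{-K}$.*

*Proof.* By fixing the designer's coins, we may assume that the design is deterministic. We look for a block whose first two vertices are separated by none of the first $k$ experiments. Swapping those two vertices gives a second compatible graph, so $G$ is not recovered. This is the covered-edge obstruction of [12, 13].

Adding empty experiments and splitting rounds can only help the designer. So for finite $r$ we may assume that it performs exactly $k$ experiments in exactly $r$ non-empty rounds, and we put $I=r-1$. For $r=\infty$ we may assume $k$ rounds of one experiment each, and we fix a constant $I\ge1$ with $4^{1/2^I}\beta_{I+1}<\gamma$.

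Suppose first that the sizes $j_1,j_2,\dots$ of the rounds are fixed in advance. We remove this assumption at the end.

*A survival process.* We will choose integers $L_0=K^2+1,L_1,L_2,\dots$, one for each round after $L_0$, ending with 2. Initially every block survives. The *live set* of a block that has survived $i$ rounds consists of its first $L_i$ vertices.

Round $i$ divides the vertices into $q_i=2^{j_i}$ classes, according to which of its experiments contain them. In each live set, mark exactly $\lceil L_{i-1}/q_i\rceil$ vertices from a single class, by a rule that ignores their order. The block survives the round if its first $L_i$ vertices are all marked.

After the round, tell the designer the new live sets and the positions of all other vertices. No experiment so far has split a new live set, so this information determines all outcomes so far. Given this information, the orders inside the live sets remain independent and uniform. Thus, conditionally on the past, the remaining blocks survive round $i$ independently, each with probability
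$$p_i=\prod_{s=0}^{L_i-1}\frac{\lceil L_{i-1}/q_i\rceil-s}{L_{i-1}-s}.$$
The number of blocks that survive all rounds is therefore binomial, with success probability $p=\prod_ip_i$. Any such block prevents recovery.

*The first $I$ rounds.* Define constants $c_1>\dots>c_I$ by
$$c_I=1,\qquad c_{i-1}=c_i\,\frac{1-z_i}{1-2z_i}\quad(2\le i\le I),$$
and put $c_0=K$, which exceeds $2c_1$ for large $k$. For $0\le i\le I$, set
$$K_i=\frac K{q_1\cdots q_i},\qquad L_i=\lfloor c_iK_i\rfloor+1.$$

Fix $1\le i\le I$, and write $L=L_{i-1}$ and $q=q_i$. Since $L/q>c_{i-1}K_i>c_iK_i$, at least $L_i$ vertices are marked. The reciprocal of the factor indexed by $s$ in $p_i$ is at most
$$\frac{L-s}{L/q-s}=1+(q-1)y_s,\qquad\text{where}\quad 1\le y_s=\frac L{L-qs}\le\frac{c_{i-1}}{c_{i-1}-s/K_i}.$$
As $s/K_i\le c_i$, we have $y_s=O(1)$. So the last factor contributes $O(k)$ to $\log(1/p_i)$. For the other factors we use
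$$1+(q-1)y\le1+(2^{q/2}-1)y\le(1+y)^{q/2},$$
which holds for $y\ge1$ and even $q\ge2$. The function
$$\varphi_i(u)=\log\frac{2c_{i-1}-u}{c_{i-1}-u}$$
is positive and increasing on $[0,c_i]$, and $\log(1+y_s)\le\varphi_i(s/K_i)$. Also $qK_i=K_{i-1}\le K/2^{i-1}$. Hence
$$\log\frac1{p_i}\le\frac q2\sum_{s=0}^{L_i-2}\varphi_i(s/K_i)+O(k)\le\frac K{2^i}\int_0^{c_i}\varphi_i(u)\,du+O(k). \tag{3}$$

For $i=1$ we have $\varphi_1=1+O(1/K)$ on $[0,c_1]$. Since $\log\beta_2=\frac12$, the right side of (3) is $Kc_1\log\beta_2+O(k)$.

For $i\ge2$, our choice of constants gives $z_i=(c_{i-1}-c_i)/(2c_{i-1}-c_i)$. Integrating, and then applying (1), we obtain
$$\begin{aligned}
\int_0^{c_i}\varphi_i(u)\,du&=2c_{i-1}+c_{i-1}\log(1-z_i)+(c_{i-1}-c_i)\log z_i\\
&=2c_{i-1}\log z_{i-1}-c_i\log z_i\\
&=2^i\,(c_i\log\beta_{i+1}-c_{i-1}\log\beta_i).
\end{aligned}$$
So the bounds (3) telescope. Uniformly in the sizes of the rounds,
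$$p_1\cdots p_I\ge\beta_{I+1}^{-K}\,2^{-O(k)}.$$

*The remaining rounds.* The live sets now have size $L_I=K_I+1$. If $r$ is finite, one round remains, and it has $K_I$ classes. Take $L_r=2$. Then $p_r=\binom{K_I+1}2^{-1}\ge K^{-2}$.

If $r=\infty$, take $L_i=2^{k-i}+1$ for $I<i\le k$. Then $L_i=\lceil L_{i-1}/2\rceil$, so $p_i=\binom{L_{i-1}}{L_i}^{-1}\ge2^{-L_{i-1}}$. The product of these probabilities is at least $4^{-K/2^I}2^{-k}$.

In both cases there is a constant $\gamma'<\gamma$ with $p\ge(\gamma')^{-K}$ for all large $k$.

*Rounds of adaptive size.* There are at most $k^I$ possible sequences of round sizes. For each sequence, consider the design that imitates the given one until it would deviate from that sequence, and then completes the sequence arbitrarily. By the analysis above, this design recovers $G$ within $k$ experiments with probability at most $\exp(-M(\gamma')^{-K})$. Whenever the given design succeeds, so does one of these imitations. Its success probability is therefore at most
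$$k^I\exp\big(-(\gamma/\gamma')^K\big)\le e^{-K}. \qquad\square$$

### 3.3 The Value of the Game

**Corollary 3.7.** *Fix $r\in\{2,3,\dots,\infty\}$ and $\gamma>1$, and let $k\to\infty$.*

1. *If $\gamma<\beta_r$, there is an $r$-round design that, for each causal graph with $n\le\gamma^K$ vertices, recovers it within $k$ experiments with probability $1-e^{-\Omega(K)}$.*
2. *If $\gamma>\beta_r$, every $r$-round design recovers a uniformly ordered clique on $n\ge\gamma^K$ vertices within $k$ experiments with probability at most $e^{-K}$.*

*Proof.* Part 1 follows from Theorem 3.1. For part 2, divide the order into $\lfloor n/(K^2+1)\rfloor$ consecutive groups of size $K^2+1$ and a remainder. Condition on the vertex set of each group and on the order of the remainder. This gives a shuffled instance, and Theorem 3.6 applies with any constant strictly between $\beta_r$ and $\gamma$. □

Let $\mathrm{val}_r(n)$ be the least worst-case expected number of experiments of an $r$-round design that recovers every causal graph on $n$ vertices. Recall that $x_r(n)=\log\log_{\beta_r}n$.

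**Theorem 3.8.** *Fix $r\in\{2,3,\dots,\infty\}$ and $\eta>0$. As $n\to\infty$,*
$$\lceil x_r(n)-\eta\rceil-o(1)\le\mathrm{val}_r(n)\le\lceil x_r(n)+\eta\rceil+o(1).$$
*The lower bound holds even when the essential graph is a clique.*

*Proof.* For the upper bound, use Theorem 3.1 with $k=\lceil x_r(n)+\eta\rceil$. Then $n\le(\beta_r^{2^{-\eta}})^K$, so the budget is exceeded with probability $e^{-\Omega(K)}$. It is never exceeded by more than $\lceil\log n\rceil=O(K)$. The expected number of experiments is thus at most $k+o(1)$.

For the lower bound, take $k=\lceil x_r(n)-\eta\rceil-1$. Then $n\ge(\beta_r^{2^{\eta}})^K$. By Corollary 3.7, the expected number of experiments on a uniformly ordered clique is at least $(k+1)(1-e^{-K})$. □

Since $x_2(n)-x_\infty(n)=1.5605\ldots$, taking $\eta=0.1$ gives
$$1-o(1)\le\mathrm{val}_2(n)-\mathrm{val}_\infty(n)\le2+o(1).$$
This comparison holds as $n\to\infty$ without excluding any values of $n$.

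## 4 Dense Random Causal Graphs

The random causal graph $C_{n,p}$ of [1] has an Erdős–Rényi skeleton with edge probability $p$. Its edges are directed according to an independent, uniformly random order. We now let $p$ tend to 1.

**Theorem 4.1.** *Fix $r\in\{2,3,\dots,\infty\}$ and $\eta>0$. Let $\delta=\delta(n)>0$ tend to zero, and put $\nu=\min(n,1/\delta)$. The least expected number of experiments with which an $r$-round design recovers $C_{n,1-\delta}$ lies between*
$$\lceil x_r(\nu)-\eta\rceil-o(1)\qquad\text{and}\qquad\lceil x_r(\nu)+\eta\rceil+o(1).$$
*The expectation is over both the graph and the designer's coins.*

*Proof.* We begin with the upper bound. If $\nu=n$, it follows from Theorem 3.8, so assume $\nu=1/\delta\ge2$. We first bound $N$ using $v$-structures, as in [1, 7].

Number the vertices in the causal order. An arc $j\to t$ lies in a $v$-structure if some other vertex before $t$ is adjacent to $t$ but not to $j$. Hence the probability that $t$ has an undirected edge to an earlier vertex is at most
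$$t\,\big(1-\delta(1-\delta)\big)^{t-2}\le t\,e^{-(t-2)/(2\nu)}.$$
Let $T$ be the largest such $t$, so that $N\le T$. If there is none, no experiment is needed.

Use Theorem 3.1 with $k=\lceil x_r(\nu)+\eta\rceil$. The graphs with $T>\nu\log^2\nu$ contribute at most
$$\sum_{t>\nu\log^2\nu}(k+\lceil\log t\rceil)\,t\,e^{-(t-2)/(2\nu)}=o(1)$$
to the expectation. Every other graph has $N\le\nu^{1+o(1)}$. On these graphs the budget is exceeded with probability $e^{-\Omega(K)}$, and by at most $O(K)$ experiments. The total is at most $k+o(1)$.

For the lower bound, put $k=\lceil x_r(\nu)-\eta\rceil-1$ and $L=K^2+1$. Note that $K=\Theta(\log\nu)$. Form $M_0=\lfloor\nu/L^3\rfloor$ consecutive groups of $L$ vertices at the start of the order. A group is a block unless one of at most $L\cdot M_0L\le\nu/L$ specified edges is missing. This happens with probability at most $\delta\nu/L\le1/L$. By Markov's inequality, at least $M_0/2$ groups are blocks with probability at least $1-2/L$.

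Whether a group is a block depends only on the skeleton and on the vertex sets of the groups. Condition on these, and on the positions of all vertices outside the groups that are blocks. The order is independent of the skeleton, so the result is a shuffled instance.

For large $n$ we have $M_0/2=\nu^{1-o(1)}\ge\gamma^K$, where $\gamma=\beta_r^{2^{\eta/2}}>\beta_r$. By Theorem 3.6, the expected number of experiments is at least
$$(k+1)(1-2/L)(1-e^{-K})=k+1-o(1). \qquad\square$$

In particular, deleting each edge of a clique with probability $1/n$ leaves the worst-case threshold unchanged. Moreover, whenever $\delta\to0$, however slowly, the expected number of experiments tends to infinity.

## References

[1] H. Hu, Z. Li and A. Vetta. Randomized experimental design for causal graph discovery. *NIPS*, 2014.

[2] F. Eberhardt, C. Glymour and R. Scheines. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among $N$ variables. *UAI*, 2005.

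[3] A. Hauser and P. Bühlmann. Two optimal strategies for active learning of causal models from interventional data. *International Journal of Approximate Reasoning* 55, 2014.

[4] F. Eberhardt. Causal discovery as a game. *JMLR Workshop and Conference Proceedings* 6, 2010.

[5] K. Shanmugam, M. Kocaoglu, A. G. Dimakis and S. Vishwanath. Learning causal graphs with small interventions. *NIPS*, 2015.

[6] D. Choo and K. Shiragur. Adaptivity complexity for causal graph discovery. *UAI*, 2023.

[7] D. Katz, K. Shanmugam, C. Squires and C. Uhler. Size of interventional Markov equivalence classes in random DAG models. *AISTATS*, 2019.

[8] A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *Journal of Machine Learning Research* 13, 2012.

[9] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences* 26, 1983.

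[10] B. Efron. Forcing a sequential experiment to be balanced. *Biometrika* 58, 1971.

[11] R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

[12] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

[13] D. Choo, K. Shiragur and A. Bhattacharyya. Verification and search algorithms for causal DAGs. *NeurIPS*, 2022.
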